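\documentclass[10pt]{article}
\usepackage{a4,amsmath,amssymb,amsthm}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\ri}{ri}
\DeclareMathOperator{\cl}{cl}
\DeclareMathOperator{\co}{co}
\DeclareMathOperator{\aff}{aff}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sign}{sign}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\newtheorem{defn}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\newcommand{\Real}{\mathbb R}
\newcommand{\oS}{\overline S}
\newcommand{\oT}{\overline T}
\newcommand{\oJ}{\overline J}
\newcommand{\e}{\varepsilon}
\def\<{\langle}
\def\>{\rangle}

\title{On the necessity of the bidual domain condition for the parallel sum of maximal monotone operators of Gossez type (D)}
\author{Claude}
\date{Autonomous unpublished manuscript}

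\begin{document}
\maketitle

\noindent\textbf{Abstract.} Bo\c t and L\'aszl\'o proved that, under an interiority-type regularity condition, the parallel sum of two maximal monotone operators $S$ and $T$ of Gossez type (D) on a Banach space $X$ is maximal monotone, provided that the domain of Gossez's closure of $S$ lies in $X$. We show that this proviso is necessary for each individual $S$. If it fails, then the parallel sum of $S$ with a translate of the duality mapping of a suitable equivalent norm is not maximal monotone. No renorming is needed if $S$ is linear or strictly monotone. Nor is it needed if the norm is weakly locally uniformly rotund, or is the usual norm of $c_0$ or of a $\sigma$-finite $L^1$ space. For these norms we deduce that a maximal monotone operator fulfills Rockafellar's identity $G(S)+G(-J)=X\times X^*$ if and only if it stays maximal monotone in the bidual. Finally, in every separable Banach space containing $c_0$, every $G_\delta$ set is shown to be the domain of a parallel sum of two subdifferentials which fulfill the regularity condition.

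\section{Introduction and preliminaries}

Let $X$ be a nonzero real Banach space, regarded as a subspace of its bidual $X^{**}$. We write $G(S)$, $D(S)$ and $R(S)$ for the graph, the domain and the range of an operator $S:X\rightrightarrows X^*$. The \emph{parallel sum} of two monotone operators is the monotone operator
$$S||T:=(S^{-1}+T^{-1})^{-1}.$$
Thus $x^*\in (S||T)(x)$ means that $x^*\in S(u)\cap T(x-u)$ for some $u\in X$.

In reflexive spaces the maximality of $S||T$ follows from the sum theorems for $S^{-1}+T^{-1}$. In general Banach spaces, Bo\c t and L\'aszl\'o \cite{BL} studied it, together with a generalization involving a linear mapping, for operators of Gossez type (D). Their regularity conditions yield the maximality of an extended parallel sum, in which $u$ may lie in $X^{**}$. To pass to $S||T$ itself they assume that Gossez's closure $\oS$ fulfills
\begin{equation}\label{U}
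D(\oS)\subseteq X.
\end{equation}
The later theorems of Simons \cite[Theorem 4.2]{Si2}, \cite[Theorem 9.1(e)]{Si3} carry the same assumption. It says that $G(S)$ is a maximal monotone subset of $X^{**}\times X^*$. Such operators are called \emph{ultramaximally monotone} and were studied in \cite{BS, Yao}. We ask how far \eqref{U} can be relaxed, and what is left of the conclusion without it.

The first question is tied to Rockafellar's identity
\begin{equation}\label{R}
G(S)+G(-J)=X\times X^*,
\end{equation}
where $J$ is the duality mapping. It holds for all maximal monotone operators on reflexive spaces, and it states that every parallel sum $S||(J+x^*)$, $x^*\in X^*$, has full domain. Marques Alves and Svaiter \cite{MS1, MS2} proved that an \emph{approximate} form of \eqref{R} characterizes type (D). The \emph{exact} form follows from \eqref{U} by Gossez's surjectivity theorem \cite{Go}. For subdifferentials the converse follows from the extensions of James's theorem to convex functions due to Orihuela and Ruiz Gal\'an \cite{OR} and Saint Raymond \cite{SR}. These concern the sublevel sets of a potential, which a general monotone operator does not have. We prove that \eqref{R} implies \eqref{U} for \emph{all} maximal monotone operators if the norm is weakly locally uniformly rotund, and also for some classical norms. Every separable Banach space has an equivalent norm of the first kind. In an arbitrary Banach space, we prove that \eqref{U} is necessary for the theorem of Bo\c t and L\'aszl\'o even if $T$ ranges only over translated duality mappings of norms close to the given one.

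For the second question, the closest results come from approximation theory. Edelstein and Thompson \cite{ET} found two equivalent norms on $c_0$ with no common nonzero norm attaining functional. Borwein, Jim\'enez-Sevilla and Moreno \cite{BJM} extended this to separable spaces containing $c_0$. The parallel sum of the two duality mappings then has domain $\{0\}$. We show that in the same spaces the domain of a parallel sum of two subdifferentials can be any $G_\delta$ set, while their extended parallel sum stays fixed and everywhere defined.

The rest of this section collects notation and known results. Section 2 contains the main tool, a form of James's theorem localized along a prescribed sequence. In Section 3 we prove the necessity of \eqref{U}, and in Section 4 we construct parallel sums with prescribed domain. Section 5 treats particular operators and spaces.

\subsection{Notions from the geometry of Banach spaces}

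We denote by $B_X$ the closed unit ball of $X$ and by $\sigma_C$ the support function of a set $C\subseteq X$. We call $C$ \emph{boundedly weakly compact} if its intersections with closed balls are weakly compact. As in \cite{BL}, $\ri C$ is the interior of $C$ relative to $\aff C$ when this affine hull is closed, and is empty otherwise.

A functional $p^*\in X^*$ \emph{norms} $z^{**}\in X^{**}$ if $\|p^*\|=1$ and $\<z^{**},p^*\>=\|z^{**}\|$. It \emph{attains its norm} if it norms a nonzero element of $X$. Cluster points of bounded sequences in $X$ are always taken in the weak$^*$ topology of $X^{**}$.

The norm is \emph{locally uniformly rotund} (LUR) if $\|x_n\|\to\|x\|$ and $\|x_n+x\|\to2\|x\|$ imply $x_n\to x$. It is \emph{weakly locally uniformly rotund} (WLUR) if they imply that $x_n\to x$ weakly. For a WLUR norm,
\begin{equation}\label{wlur}
\mbox{if } p^* \mbox{ norms } v\in X \mbox{ and } z^{**}\in X^{**}, \mbox{ and } \|v\|=\|z^{**}\|, \mbox{ then } z^{**}=v.
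\end{equation}
Indeed, for any $y^*\in X^*$, Goldstine's theorem gives $x_n\in\|v\|B_X$ with $\<p^*,x_n\>\to\|v\|$ and $\<y^*,x_n\>\to\<z^{**},y^*\>$. Then $\|x_n\|\to\|v\|$ and $\|x_n+v\|\to2\|v\|$, so $\<z^{**},y^*\>=\<y^*,v\>$.

We use three classical theorems (see \cite{AK, FHHMZ}). On a nonreflexive Banach space some functional does not attain its norm (James). A separable Banach space has an equivalent LUR norm (Kadec). A copy of $c_0$ in a separable Banach space is complemented (Sobczyk).

\subsection{Operators of Gossez type (D) and their parallel sums}

\emph{Gossez's closure} $\oS:X^{**}\rightrightarrows X^*$ of a maximal monotone operator $S$ has the graph
$$G(\oS)=\{(u^{**},u^*):\<u^{**}-y,u^*-y^*\>\ge0\ \ \forall (y,y^*)\in G(S)\}.$$
The operator $S$ is of \emph{Gossez type (D)} if each point of $G(\oS)$ is the weak$^*\times$norm limit of a bounded net in $G(S)$. A \emph{representative function} of $S$ is a convex lower semicontinuous function $h_S$ on $X\times X^*$ which majorizes the coupling $\<x^*,x\>$ and equals it on $G(S)$. Such a function always exists. If $S$ is of type (D), then (see \cite{MS1} or \cite[Theorem 1.3]{BL})
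\begin{equation}\label{strong}
h_S^*(u^*,u^{**})\ge\<u^{**},u^*\>\quad\forall (u^*,u^{**})\in X^*\times X^{**}.
\end{equation}

The subdifferential of a proper, convex and lower semicontinuous function $f$ is maximal monotone of type (D), and $\overline{\partial f}=(\partial f^*)^{-1}$ (see \cite{Go}). It is represented by $(x,x^*)\mapsto f(x)+f^*(x^*)$. For the \emph{duality mapping} $J=\partial(\frac12\|\cdot\|^2)$ this gives
$$\oJ(z^{**})=\{z^*\in X^*:\<z^{**},z^*\>=\|z^{**}\|^2=\|z^*\|^2\}.$$
The \emph{extended parallel sum} $\oS||\oT$ is the restriction of $(\oS^{-1}+\oT^{-1})^{-1}$ to $X$.

\begin{thm}[{\cite[Theorem 4.1]{BL}}]\label{tBL}
Let $S,T:X\rightrightarrows X^*$ be maximal monotone of type (D), with representative functions $h_S$ and $h_T$ such that
\begin{equation}\label{RC}
\bigcup_{\lambda>0}\lambda\big(\pr_{X^*}(\dom h_S)-\pr_{X^*}(\dom h_T)\big)\ \mbox{ is a closed linear subspace of } X^*.
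\end{equation}
Then $\oS||\oT$ is maximal monotone of type (D). If $D(\oS)\subseteq X$, then so is $S||T$.
\end{thm}

This is the case of the identity mapping in \cite[Theorems 3.1 and 3.2]{BL}, so the limitations found below also apply to the generalized parallel sum. By \cite[Remark 3.1]{BL}, condition \eqref{RC} implies the closedness-type condition of that paper.

We call $f$ \emph{coercive} if $f(x)/\|x\|\to+\infty$ as $\|x\|\to\infty$. If $f:X\to\Real$ is convex, continuous and coercive, then $f^*$ is finite everywhere. Hence \eqref{RC} holds for $T=\partial f$, with the representative function above, and \emph{every} $S$. This applies in particular to $T=J+x^*$.

\section{A localized form of James's theorem}

James's theorem provides a functional which norms an element of $X^{**}\setminus X$ and does not attain its norm. In this section we prescribe that element, up to a translation by a vector of $X$, among the cluster points of a given sequence.

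\subsection{An attainment lemma}

The function maximized in the next lemma need not be weak$^*$ upper semicontinuous. The perturbation used to overcome this is modelled on Lau's argument for farthest points \cite{Lau} and on the proof of Simons's inequality \cite{Si1}.

\begin{lem}\label{latt}
Let $(s_n)$ be a bounded sequence in $X$, let $\ell(p^*):=\limsup_n\<p^*,s_n\>$, and let $\Sigma:B_{X^*}\to(-\infty,+\infty]$ be proper and weak$^*$ lower semicontinuous. Then, for all $x$ in a dense $G_\delta$ subset of $X$, the function
$$\Psi_x(p^*):=\ell(p^*)-\<p^*,x\>-\Sigma(p^*)$$
attains its supremum on $B_{X^*}$.
\end{lem}

\begin{proof}
As $\Sigma$ is bounded below, $\gamma(x):=\sup_{B_{X^*}}\Psi_x$ is finite. The nonempty sets
$$A(x,\e):=\{p^*\in B_{X^*}:\Psi_x(p^*)>\gamma(x)-\e\},\quad \e>0,$$
fulfill
\begin{equation}\label{slices}
A(y,\e)\subseteq A(x,\e+2\|x-y\|).
\end{equation}
For $m\ge1$, let $U_m$ be the set of all $x\in X$ for which there exist $\e>0$ and $n\ge m$ with
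$$\<p^*,s_n\>\ge\ell(p^*)-1/m\quad\forall p^*\in A(x,\e).$$
By \eqref{slices}, $U_m$ is open.

To prove that $U_m$ is dense, fix $x\in X$ and put $\beta:=1/(4m)$, $b:=\sup_n\|s_n\|$ and
$$a:=\inf_{\e>0}\ \sup\{\ell(p^*):p^*\in A(x,\e)\}.$$
For every sufficiently small $\delta>0$ we have $\ell\le a+\beta$ on $A(x,\delta\beta+2\delta b)$. Choose $p_0^*\in A(x,\delta\beta)$ with $\ell(p_0^*)>a-\beta$, then $n\ge m$ with $\<p_0^*,s_n\>>a-\beta$, and let $y:=x-\delta s_n$. Since $\Psi_y=\Psi_x+\delta\<\cdot,s_n\>$,
$$\gamma(y)\ge\Psi_y(p_0^*)>\gamma(x)+\delta(a-2\beta).$$
Every $p^*\in A(y,\delta\beta)$ therefore fulfills
$$\gamma(x)+\delta\<p^*,s_n\>\ge\Psi_y(p^*)>\gamma(x)+\delta(a-3\beta).$$
By \eqref{slices} it also fulfills $\ell(p^*)\le a+\beta$. Hence $\<p^*,s_n\>>\ell(p^*)-4\beta$. So $y\in U_m$, and $\|y-x\|\le\delta b$.

By Baire's theorem $\bigcap_mU_m$ is dense. Let $x$ belong to it, let $(p_j^*)$ be a maximizing sequence for $\Psi_x$, and let $p^*$ be a weak$^*$ cluster point of this sequence. For every $m$ there is $n_m\ge m$ such that, for all large $j$,
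$$\<p_j^*,s_{n_m}-x\>-\Sigma(p_j^*)\ge\Psi_x(p_j^*)-1/m.$$
The left-hand side is a weak$^*$ upper semicontinuous function of $p_j^*$. Thus
$$\<p^*,s_{n_m}-x\>-\Sigma(p^*)\ge\gamma(x)-1/m,$$
and letting $m\to\infty$ gives $\Psi_x(p^*)\ge\gamma(x)$.
\end{proof}

\subsection{Functionals norming translated cluster points}

\begin{defn}
A bounded sequence $(s_n)$ in $X$ is a \emph{James sequence} if there exist $r>0$ and a sequence $(q_i^*)$ in $B_{X^*}$, having $0$ as a weak$^*$ cluster point, such that $\<q_i^*,s_n\>\ge r$ whenever $n\ge i$.
\end{defn}

For every cluster point $s^{**}$ of such a sequence and every $u\in X$ one has
\begin{equation}\label{js}
\inf_i\<s^{**},q_i^*\>\ge r,\qquad \inf_i\<q_i^*,u\>\le0,\qquad\mbox{and hence}\quad\|s^{**}-u\|\ge r.
\end{equation}

\begin{thm}\label{tloc}
Let $(s_n)$ be a James sequence, and let $C\subseteq X$ be nonempty, convex and boundedly weakly compact. Then there exist a cluster point $s^{**}$ of $(s_n)$, a point $x\in X$ and a functional $p^*$ norming $s^{**}-x$ such that $\sigma_C(p^*)<\<s^{**},p^*\>$.
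\end{thm}

\begin{proof}
By the Krein--\v Smulian theorem, $C$ is weak$^*$ closed in $X^{**}$. For every $z^{**}\in X^{**}$ it follows that
\begin{equation}\label{dist}
\min_{c\in C}\|z^{**}-c\|=\sup_{y^*\in B_{X^*}}\{\<z^{**},y^*\>-\sigma_C(y^*)\}.
\end{equation}
Indeed, the minimum exists by weak$^*$ compactness, and ``$\ge$'' is clear. For ``$\le$'', one separates $z^{**}$ from the weak$^*$ closed convex set $C+tB_{X^{**}}$ whenever $0\le t<\dist(z^{**},C)$.

Apply Lemma \ref{latt} with $\Sigma=\sigma_C$. We obtain $y\in X$ with $\|y\|<r$ and a maximizer $p^*$ of $\Psi_y$. Choose a cluster point $s^{**}$ with $\<s^{**},p^*\>=\ell(p^*)$. Since $s^{**}\le\ell$ on $X^*$, the supremum in \eqref{dist} for $z^{**}=s^{**}-y$ is attained at $p^*$. If $c\in C$ attains the minimum, then
$$\|s^{**}-y-c\|=\<s^{**}-y,p^*\>-\sigma_C(p^*)\le\<s^{**}-y-c,p^*\>.$$
By \eqref{js} the left-hand side is at least $r$. Hence $p^*$ norms $s^{**}-x$ for $x:=y+c$, and
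$\<s^{**},p^*\>-\sigma_C(p^*)\ge r-\|y\|>0$.
\end{proof}

\begin{defn}
A norm \emph{detects} a James sequence if there exist a cluster point $s^{**}$, a point $x\in X$ and a functional which norms $s^{**}-x$ and does not attain its norm. It has the \emph{localized James property} if it detects every James sequence.
\end{defn}

\begin{thm}\label{tdet}
\begin{enumerate}
\item[(a)] Every WLUR norm has the localized James property.
\item[(b)] In any Banach space, for every James sequence and every $\e>0$, there is a norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le(1+\e)\|\cdot\|$ which detects this sequence.
\end{enumerate}
\end{thm}

\begin{proof}
(a) Take $s^{**}$, $x$ and $p^*$ from Theorem \ref{tloc} with $C=\{0\}$. If $p^*$ attained its norm, then \eqref{wlur} would give $s^{**}-x\in X$, contrary to \eqref{js}.

(b) Put $|x|^2:=\|x\|^2+\e\sum_{i\ge1}2^{-i}\<q_i^*,x\>^2$. This norm is induced by an embedding of $X$ into $X\oplus_2\ell^2$. Passing to the biadjoint of the embedding, we see that the bidual norm is given by the same formula. The sequence is still a James sequence for $|\cdot|$. Apply Theorem \ref{tloc} to $|\cdot|$ with $C=\{0\}$.

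If $p^*$ attained its norm, it would norm some $v\in X$ with $|v|=|s^{**}-x|$. Then $|\cdot|^2$ would be constant on the segment joining $v$ and $s^{**}-x$. Each of its convex summands would be affine there, which forces $\<q_i^*,v+x\>=\<s^{**},q_i^*\>$ for all $i$. This contradicts \eqref{js}.
\end{proof}

\section{The necessity of the condition $D(\oS)\subseteq X$}

Throughout this section $S:X\rightrightarrows X^*$ is maximal monotone of Gossez type (D). Its \emph{fibres} $S^{-1}(u^*)$, $u^*\in X^*$, are closed convex sets. The first lemma adapts James's classical construction of a sequence without weak cluster points.

\begin{lem}\label{lseq}
If $D(\oS)\not\subseteq X$, then there exist $u^*\in X^*$ and a James sequence all of whose cluster points lie in $\oS^{-1}(u^*)$.
\end{lem}

\begin{proof}
Take $(u^{**},u^*)\in G(\oS)$ with $d:=\dist(u^{**},X)>0$, and a bounded net in $G(S)$ converging to it in the weak$^*\times$norm topology. We choose $y_i^*\in B_{X^*}$ and members $(s_i,s_i^*)$ of the net recursively.

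Let $E_i$ be the linear span of $s_1,\dots,s_{i-1}$. The restriction of $u^{**}$ to $E_i^\perp\subseteq X^*$ has norm $\dist(u^{**},E_i)\ge d$. So there is $y_i^*\in E_i^\perp\cap B_{X^*}$ with $\<u^{**},y_i^*\>>d/2$. Then choose $(s_i,s_i^*)$ with $\|s_i^*-u^*\|\le1/i$ and $\<y_j^*,s_i\>>d/2$ for all $j\le i$.

A weak$^*$ cluster point $y^*$ of $(y_i^*)$ vanishes at every $s_n$. Thus $(s_n)$ is a James sequence, with $q_i^*=(y_i^*-y^*)/2$ and $r=d/4$. For $(v,v^*)\in G(S)$ we have $\<s_n^*-v^*,s_n-v\>\ge0$. Since $(s_n)$ is bounded and $s_n^*\to u^*$ in norm, every cluster point $s^{**}$ fulfills $\<s^{**}-v,u^*-v^*\>\ge0$.
\end{proof}

\begin{lem}\label{lrel}
Let $(s^{**},u^*)\in G(\oS)$ and $x\in X$.
\begin{enumerate}
\item[(a)] If $T$ is maximal monotone and $(x-s^{**},u^*)\in G(\oT)$, then $(x,u^*)$ is monotonically related to $G(S||T)$.
\item[(b)] Let $p^*$ norm $s^{**}-x\ne0$, and put $x^*:=u^*+\|s^{**}-x\|p^*$. If $(x,x^*)\in G(S)+G(-J)$, then there is $u\in X$ with
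\begin{equation}\label{face}
\<p^*,u-x\>=\|u-x\|=\|s^{**}-x\|.
\end{equation}
If $S||(J+x^*)$ is maximal monotone, then there is such a point $u$ in $S^{-1}(u^*)$.
\end{enumerate}
\end{lem}

\begin{proof}
(a) If $v^*\in S(u)\cap T(y-u)$, then
$$\<u^*-v^*,x-y\>=\<s^{**}-u,u^*-v^*\>+\<(x-s^{**})-(y-u),u^*-v^*\>\ge0.$$

(b) Put $z^*:=u^*-x^*$, so that $z^*\in\oJ(x-s^{**})$. Relation \eqref{face} is equivalent to $z^*\in J(x-u)$.

Suppose that $(x,x^*)\in G(S)+G(-J)$. Then there is $(u,v^*)\in G(S)$ with $w^*:=v^*-x^*\in J(x-u)$. With $a:=\|z^*\|$ and $b:=\|w^*\|$ we get
\begin{align*}
0&\ge\<u-s^{**},u^*-v^*\>=\<(x-s^{**})-(x-u),z^*-w^*\>\\
&=(a-b)^2+\big(ab-\<x-s^{**},w^*\>\big)+\big(ab-\<z^*,x-u\>\big).
\end{align*}
The three terms are nonnegative, so they vanish. Hence $z^*\in J(x-u)$.

Suppose now that $S||(J+x^*)$ is maximal monotone. By (a) its graph contains $(x,u^*)$. This means that $z^*\in J(x-u)$ for some $u\in S^{-1}(u^*)$.
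\end{proof}

We come to the main result. The forward implications in it are known and are included for completeness.

\begin{thm}\label{tmain}
Let $S:X\rightrightarrows X^*$ be maximal monotone of Gossez type (D), and consider the statements:
\begin{enumerate}
\item[(i)] $D(\oS)\subseteq X$;
\item[(ii)] $S||(J+x^*)$ is maximal monotone for every $x^*\in X^*$;
\item[(iii)] $G(S)+G(-J)=X\times X^*$.
\end{enumerate}
Then (i)$\Rightarrow$(ii)$\Rightarrow$(iii), and the following converses hold.
\begin{enumerate}
\item[(a)] If the norm has the localized James property, in particular if it is WLUR, then (i), (ii) and (iii) are equivalent.
\item[(b)] If (i) fails, then for every $\e>0$ both (ii) and (iii) fail for the duality mapping of some norm $|\cdot|$ with $\|\cdot\|\le|\cdot|\le(1+\e)\|\cdot\|$.
\item[(c)] For an arbitrary norm, (ii) implies (i) provided that every fibre $C$ of $S$ is boundedly weakly compact or fulfills $\ri C\ne\emptyset$.
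\end{enumerate}
\end{thm}

\begin{proof}
The implication (i)$\Rightarrow$(ii) follows from Theorem \ref{tBL}.

For (ii)$\Rightarrow$(iii), note that (ii) is invariant under translations of $G(S)$. So it suffices to show that $(0,0)\in G(S)+G(-J)$. A representative function fulfills $h_S(v,v^*)+\frac12\|v\|^2+\frac12\|v^*\|^2\ge0$ everywhere. By the Fenchel--Rockafellar duality theorem there is $(u^*,u^{**})\in X^*\times X^{**}$ with
$$h_S^*(u^*,u^{**})+\tfrac12\|u^*\|^2+\tfrac12\|u^{**}\|^2\le0.$$
By \eqref{strong} this forces $u^*\in\oJ(-u^{**})$ and $h_S^*(u^*,u^{**})=\<u^{**},u^*\>$. The latter gives $(u^{**},u^*)\in G(\oS)$, because $h_S$ equals the coupling on $G(S)$. Lemma \ref{lrel}(a) and (ii) yield $u^*\in(S||J)(0)$, whence $(0,0)\in G(S)+G(-J)$.

From now on assume that (i) fails, and take $u^*$ and $(s_n)$ from Lemma \ref{lseq}.

(a), (b) Consider any equivalent norm which detects $(s_n)$, and let $s^{**}$, $x$ and $p^*$ witness this. As $p^*$ does not attain its norm, \eqref{face} has no solution. By Lemma \ref{lrel}(b), statement (iii) fails for this norm, and hence so does (ii). Both assertions now follow from Theorem \ref{tdet}.

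(c) Let $C:=S^{-1}(u^*)$. By Lemma \ref{lrel}(b), (ii) fails once we find $s^{**}\in\oS^{-1}(u^*)$, $x\in X$ and $p^*$ norming $s^{**}-x\neq0$ such that \eqref{face} has no solution in $C$.

If $C$ is empty, apply Theorem \ref{tloc} to the set $\{0\}$. If $C$ is nonempty and boundedly weakly compact, apply it to $C$. A solution $u$ of \eqref{face} then fulfills $\<p^*,u\>=\<s^{**},p^*\>>\sigma_C(p^*)$, so it is not in $C$.

In the remaining case take $x\in\ri C$. The closed subspace $Y:=\aff C-x$ is nonreflexive, since $C$ is not boundedly weakly compact. Choose $t>0$ with $x+tB_Y\subseteq C$. By the theorems of James and Hahn--Banach there is $p^*\in X^*$ of norm one whose supremum on $B_Y$ equals one and is not attained. It is attained at some $z^{**}$ in the weak$^*$ closure of $B_Y$ in $X^{**}$. As $\oS^{-1}(u^*)$ is weak$^*$ closed and contains $C$, it contains $s^{**}:=x+tz^{**}$. Now $p^*$ norms $s^{**}-x$, and \eqref{face} has no solution in $x+Y$.
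\end{proof}

\begin{rmk}\rm
We do not know whether every norm has the localized James property, nor whether the assumption on the fibres can be omitted in Theorem \ref{tmain}(c). Part (b) has no such restriction. Together with Theorem \ref{tBL}, it shows in every Banach space that \eqref{U} holds \emph{if and only if} $S||T$ is maximal monotone for all $T$ of type (D) fulfilling \eqref{RC}.
\end{rmk}

One may try to trade \eqref{U} for a stronger regularity condition. The strongest one listed in \cite[Remark 4.1]{BL} is that of Attouch, Chbani and Moudafi, which asks that one range meet the interior of the other. With the interior taken on the side of $T$, this adds only the \emph{constant} operators, those with graph $X\times\{x^*\}$.

\begin{thm}\label{tacm}
Let $S:X\rightrightarrows X^*$ be maximal monotone of Gossez type (D). The following statements are equivalent:
\begin{enumerate}
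\item[(i)] $D(\oS)\subseteq X$ or $S$ is constant;
\item[(ii)] $S||T$ is maximal monotone for every maximal monotone operator $T$ of type (D) with $R(S)\cap\inte R(T)\ne\emptyset$;
\item[(iii)] $S||\partial g$ is maximal monotone for every convex, continuous and coercive $g:X\to\Real$ with $R(S)\cap\inte R(\partial g)\ne\emptyset$.
\end{enumerate}
\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii) The range condition implies \eqref{RC}, so Theorem \ref{tBL} covers the case $D(\oS)\subseteq X$. If $S$ is constant, the range condition gives $S||T=S$.

(ii)$\Rightarrow$(iii) This is clear.

(iii)$\Rightarrow$(i) Suppose that (i) fails. Take $u^*$ and $(s_n)$ from Lemma \ref{lseq}, and a cluster point $s^{**}$. As $S$ is maximal monotone and not constant, there is $w^*\ne0$ with $u^*+w^*\in R(S)$. Choose $x\in X$ such that $\<w^*,x-s_n\>\le-2$ for all $n$, and put
$$C_n:=\cl\co\{x-s_m:m\ge n\}.$$
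A point $y\in\bigcap_nC_n$ would fulfill $\<q_i^*,x-y\>\ge r$ for all $i$. Hence $\bigcap_nC_n=\emptyset$ by \eqref{js}. Choose $\delta>0$ with $\delta(\|y\|+\|y\|^2)\le1$ on $C_1$, and define
$$g_0(y):=\max\Big\{\delta\sum_{n\ge1}2^{-n}\dist(y,C_n)^2,\ 1+\<w^*,y\>+\delta\|y\|\Big\},\qquad g:=g_0+u^*.$$
The function $g$ is convex, continuous and coercive. Since $g_0(0)=1$, we have $u^*+w^*+\delta B_{X^*}\subseteq\partial g(0)$. Thus $R(S)\cap\inte R(\partial g)\ne\emptyset$.

The first term in the maximum is positive everywhere and tends to $0$ along $(x-s_n)$. The second one is nonpositive on $C_1$. So $g_0(x-s_n)\to0$, and $g_0$ does not attain its infimum $0$. In other words, $u^*\notin R(\partial g)$.

For $y^*\in\partial g_0(y)$ we have $\<y^*,x-s_n-y\>\le g_0(x-s_n)$, hence $\<x-s^{**}-y,y^*\>\le0$. Therefore $(x-s^{**},u^*)\in G(\overline{\partial g})$. By Lemma \ref{lrel}(a), $(x,u^*)$ is monotonically related to $G(S||\partial g)$. It does not belong to this graph, because $u^*\notin R(\partial g)$. Thus (iii) fails.
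\end{proof}

\section{Parallel sums with prescribed domain}

We now examine how much of the extended parallel sum can be lost when \eqref{U} is dropped.

\begin{thm}\label{tdom}
Let $X$ be a separable Banach space containing an isomorphic copy of $c_0$. There is a maximal monotone operator $M$ with $D(M)=X$ which has the following property. If $E\subseteq X$ is the union of a $G_\delta$ set and a $\sigma$-compact set, then there are convex, continuous and coercive functions $f_+,f_-:X\to\Real$ such that $S=\partial f_+$ and $T=\partial f_-$ fulfill \eqref{RC} and
$$\oS||\oT=M,\qquad G(S||T)=G(M)\cap(E\times X^*).$$
In particular, $D(S||T)=E$.
\end{thm}

The conjugates of $f_+$ and $f_-$ will be $H+P$ and $H-P$. The function $H$ is fixed. The gradient of $P$ cancels in the extended parallel sum, but it leaves $X$ over the points outside $E$.

\subsection{The operator $M$}

The statement is invariant under isomorphisms. By the theorems of Sobczyk and Kadec we may assume that $X=Z\times c_0$, where $Z$ has an LUR norm. We write $x^*=(z^*,a)\in Z^*\times\ell^1$.

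Choose $d_i\in X$ with dense linear span and $\sum_i\|d_i\|<\infty$, and put $\pi x^*:=(\<x^*,d_i\>)_i\in\ell^2$. The mapping $\pi$ is injective and is weak$^*$-to-norm continuous on bounded sets. Its adjoint $\pi^*t=\sum_it_id_i$ takes values in $X$. With $\omega(t):=\sqrt{1+t^2}$ and $\eta_m:=2^{-m}$ define
$$H(x^*):=\frac12\|z^*\|^2+\sum_{m\ge1}\Big(\eta_m\,\omega(a_m/\eta_m)+\frac12a_m^2\Big)+\frac12\|\pi x^*\|^2.$$
This function is convex, weak$^*$ lower semicontinuous and bounded on bounded sets.

Let $F:X^*\to\Real$ be any convex and weak$^*$ lower semicontinuous function with $|F-H|\le1$, and let $f:=F^*|_X$. Then $f^*=F$. The function $f$ is coercive, since $F$ is bounded on bounded sets. From $\eta_m\omega(a_m/\eta_m)\ge|a_m|$ we obtain
$$f(z,y)\le1+\frac12\|z\|^2+\frac12\sum_m\max\{|y_m|-1,0\}^2<+\infty\quad\forall (z,y)\in Z\times c_0.$$
Being finite, convex and lower semicontinuous, $f$ is continuous. It follows in particular that $h(x):=2H^*(x/2)$ is continuous on $X$, with $h^*=2H$. We put
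$$M:=\partial h,\qquad W:=R(M)=\{x^*\in X^*:\partial H(x^*)\cap X\ne\emptyset\}.$$

Let $J_*:Z^*\rightrightarrows Z^{**}$ be the duality mapping of $Z^*$, and let $y(a):=(\omega'(a_m/\eta_m)+a_m)_m\in\ell^\infty$. Then
$$\partial H(x^*)=\big(J_*(z^*)\times\{y(a)\}\big)+\pi^*\pi x^*.$$
If $x^*\in W$, then $y(a)\in c_0$ and $J_*(z^*)$ meets $Z$. By \eqref{wlur}, $J_*(z^*)$ is then a singleton. Consequently there is a mapping $\xi:W\to X$ such that
\begin{equation}\label{W}
2\partial H(x^*)=\{\xi(x^*)\}\quad\mbox{and}\quad a_m/\eta_m\to0\qquad\forall x^*\in W.
\end{equation}
The graph of $M$ consists of the pairs $(\xi(x^*),x^*)$ with $x^*\in W$.

\subsection{The perturbation $P$}

We first encode $E$ by a sequence of smooth functions. The last part of the proof is a variant of the classical description of sets of convergence due to Hahn and Sierpi\'nski.

\begin{lem}\label{lcode}
Let $E$ be as in Theorem \ref{tdom}. There are $C^2$ functions $\theta_n:\ell^2\to[0,1]$, each depending on finitely many coordinates and having bounded first and second derivatives, such that for all $x^*\in W$
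$$\xi(x^*)\in E\ \Leftrightarrow\ \theta_n(\pi x^*)\to0.$$
\end{lem}

\begin{proof}
Consider the countable family $\mathcal K$ of weak$^*$ compact sets
\begin{multline*}
\Big\{x^*=(z^*,a):\ \|x^*\|\le j,\ \ \|\pi^*\pi x^*-x_0\|\le1/l,\ \ \|y(a)-y_0\|_\infty\le1/l,\\
\tfrac12\|z_0\|^2+\tfrac12\|z^*\|^2-\<z^*,z_0\>\le1/l\Big\},
\end{multline*}
where $j,l\ge1$ are integers and $x_0$, $y_0$, $z_0$ run through countable dense subsets of $X$, $c_0$, $Z$.

We claim that, if $O\subseteq X$ is open and $x^*\in\xi^{-1}(O)$, then some $K\in\mathcal K$ contains $x^*$ and fulfills $\xi(K\cap W)\subseteq O$. Let $J_*(z^*)=\{z\}$ and fix $j\ge\|x^*\|$. For each $l$ choose a member $K_l\ni x^*$ of $\mathcal K$ with tolerance $1/l$, whose third centre $z_l$ fulfills $\|z_l-z\|\le1/l$. Let $x_l^*=(z_l^*,a^l)\in K_l\cap W$ be arbitrary, with $J_*(z_l^*)=\{z_l'\}$. Then $\pi^*\pi x_l^*\to\pi^*\pi x^*$ and $y(a^l)\to y(a)$ in norm. The last inequality defining $K_l$ gives $\|z_l'\|=\|z_l^*\|\to\|z\|$ and $\<z_l^*,z\>\to\|z\|^2$. Hence $\|z_l'+z\|\to2\|z\|$, and $z_l'\to z$ because the norm is LUR. So $\xi(x_l^*)\to\xi(x^*)$, which proves the claim.

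By the claim, $\xi^{-1}(O)$ is the intersection of $W$ with a countable union of weak$^*$ compact sets. For a compact set $Q_0\subseteq X$, the set $\xi^{-1}(Q_0)=\partial h(Q_0)$ is weak$^*$ compact, since $\partial h$ is norm-to-weak$^*$ upper semicontinuous with weak$^*$ compact values.

Write $E=\bigcap_{i\ge1}(O_i\cup Q)$, with $O_i$ open and $Q$ $\sigma$-compact. We obtain weak$^*$ $\sigma$-compact sets $N_i$ with $N_i\cap W=\xi^{-1}(O_i\cup Q)$. By adding the point $(0,(\eta_m)_m)\notin W$ we make them nonempty. Thus $\pi(N_i)$ is the union of an increasing sequence $(F_{ik})_{k\ge1}$ of nonempty compact subsets of $\ell^2$.

Let $\kappa:\Real\to[0,1]$ be continuous, equal to $1$ on $[1,2]$ and to $0$ outside $[\frac12,3]$. Put
$$\chi_{ikj}(v):=\frac1i\,\kappa\big(2^j\min\{1,\dist(v,F_{ik})\}\big),\qquad i,k,j\ge1.$$
Fix $i$. If $v\in\pi(N_i)$, then $\chi_{ikj}(v)\ne0$ for only finitely many pairs $(k,j)$. If $v\notin\pi(N_i)$, then for every $k$ there is $j$ with $\chi_{ikj}(v)=1/i$. Arrange all these functions in one sequence $(\chi_n)$. As $\pi$ is injective, $\chi_n(\pi x^*)\to0$ if and only if $x^*\in\bigcap_iN_i$.

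By the Stone--Weierstrass theorem, $\chi_n$ can be uniformly approximated on the compact set $\pi(nB_{X^*})$ by trigonometric polynomials with real frequencies in finitely many coordinates. Compose such a polynomial with a smooth function $\Real\to[0,1]$ which is uniformly close to the projection onto $[0,1]$. This gives $\theta_n$ of the required form with $|\theta_n-\chi_n|\le1/n$ on $\pi(nB_{X^*})$, and the lemma follows.
\end{proof}

\begin{proof}[Proof of Theorem \ref{tdom}]
Let $L_n$ bound the norms of the first and second derivatives of $\theta_n$. Choose $m_1<m_2<\dots$ such that the numbers $\e_n:=\eta_{m_n}$ fulfill
$$\sum_n\e_n(L_n+L_n^2)\le1.$$
Since $\omega''>0$, there is a smooth, compactly supported $\rho:\Real\to[-1,1]$ with
$$\rho'(0)\ne0\qquad\mbox{and}\qquad|\rho''|+(\rho')^2\le\omega''\le1.$$
Define
$$P_n(x^*):=\e_n\,\theta_n(\pi x^*)\,\rho(a_{m_n}/\e_n),\qquad P:=\sum_nP_n.$$
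The series converges uniformly, so $P$ is weak$^*$ continuous, and $|P|\le1$.

We check that $H\pm P$ are convex. Put $t_n:=a_{m_n}/\e_n$. The second derivative of $P_n$ at $x^*$ in a direction $v^*=(w^*,b)$ has absolute value at most
$$|\rho''(t_n)|\frac{b_{m_n}^2}{\e_n}+2L_n|\rho'(t_n)b_{m_n}|\,\|\pi v^*\|+\e_nL_n\|\pi v^*\|^2
\le\omega''(t_n)\frac{b_{m_n}^2}{\e_n}+\e_n(L_n+L_n^2)\|\pi v^*\|^2.$$
Hence the functions
$$x^*\mapsto\e_n\omega(a_{m_n}/\e_n)+\tfrac12\e_n(L_n+L_n^2)\|\pi x^*\|^2\pm P_n(x^*)$$
are convex. We obtain $H\pm P$ by summing them and adding the unused convex terms of $H$.

By the previous subsection, $f_\pm:=(H\pm P)^*|_X$ are convex, continuous and coercive, with $f_\pm^*=H\pm P$. In particular \eqref{RC} holds.

The derivative of $P_n$ in the direction $v^*$ is bounded by the summable quantity $|b_{m_n}|+\e_nL_n\|\pi v^*\|$. Therefore $P$ is G\^ateaux differentiable, and
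$$\nabla P(x^*)=(0,c)+\pi^*\Big(\sum_n\e_n\rho(t_n)\nabla\theta_n(\pi x^*)\Big).$$
Here $c\in\ell^\infty$ has the coordinates $c_{m_n}=\theta_n(\pi x^*)\rho'(t_n)$, and its other coordinates are zero. The second summand lies in $X$. For $x^*\in W$, \eqref{W} gives $\rho'(t_n)\to\rho'(0)\ne0$. By Lemma \ref{lcode} we conclude that
\begin{equation}\label{grad}
\nabla P(x^*)\in X\ \Leftrightarrow\ \xi(x^*)\in E\qquad\forall x^*\in W.
\end{equation}

Comparing directional derivatives, we get
$$\oS^{-1}=\partial(H+P)=\partial H+\nabla P,\qquad \oT^{-1}=\partial(H-P)=\partial H-\nabla P.$$
Their sum is $2\partial H$, so $\oS||\oT=M$, and in particular $G(S||T)\subseteq G(M)$. Let $(x,x^*)\in G(M)$. By \eqref{W}, the sets $\oS^{-1}(x^*)$ and $\oT^{-1}(x^*)$ are the singletons $\{x/2+\nabla P(x^*)\}$ and $\{x/2-\nabla P(x^*)\}$. Thus $(x,x^*)\in G(S||T)$ if and only if $\nabla P(x^*)\in X$. By \eqref{grad}, this means that $x\in E$.
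\end{proof}

\begin{rmk}\rm
In these spaces the domain of $S||T$ can therefore be any closed set, any open set or any countable set. For $E=\emptyset$ the ranges of $S$ and $T$ are disjoint, although both operators have representative functions which are finite everywhere. So the equalities between generalized interiors in \cite[Theorems 3.4 and 4.3]{BL} also fail without \eqref{U}.

Nonreflexivity alone would not suffice in Theorem \ref{tdom}. If $X$ has the Radon--Nikod\'ym property, then the ranges of $\partial f_+$ and $\partial f_-$ are residual in $X^*$ by Stegall's variational principle (see \cite{FHHMZ}), and $E=\emptyset$ cannot occur.
\end{rmk}

\section{Particular cases}

\subsection{Linear and strictly monotone operators}

A fibre of a strictly monotone operator has at most one point. A nonempty fibre of a maximal monotone operator with linear graph is a closed affine set. Thus Theorem \ref{tmain}(c) applies to both classes.

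\begin{cor}
Let $X$ be an arbitrary Banach space, and let $S:X\rightrightarrows X^*$ be maximal monotone of Gossez type (D). Assume that $S$ is strictly monotone or has a linear graph. Then $D(\oS)\subseteq X$ if and only if $S||(J+x^*)$ is maximal monotone for every $x^*\in X^*$.
\end{cor}

\subsection{Rockafellar's identity in nonreflexive spaces}

Some norms which are far from rotund also have the localized James property.

\begin{prop}\label{pclass}
The following norms have the localized James property:
\begin{enumerate}
\item[(a)] the usual norm of $c_0$;
\item[(b)] the usual norm of $L^1(\mu)$ for a $\sigma$-finite measure $\mu$, in particular that of $\ell^1$.
\end{enumerate}
\end{prop}

\begin{proof}
Let $(s_n)$ be a James sequence. By \eqref{js}, none of its cluster points lies in $X$.

(a) Let $k\in\ell^\infty\setminus c_0$ be a cluster point and $\beta:=\limsup_m|k_m|>0$. Choose an infinite set $I$ along which $0\ne|k_m|\to\beta$. Put $z_m:=\beta\sign k_m$ if $m\in I$ or $|k_m|>\beta$, and $z_m:=k_m$ otherwise. Then $x:=k-z\in c_0$ and $\|z\|=\beta$. Take a unit vector of $\ell^1$ with support $I$ and with the signs of $z$. It norms $z=k-x$, and it does not attain its norm because its support is infinite.

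(b) After a change of density we may assume that $\mu$ is finite. By the subsequence splitting lemma (see \cite[Section 5.2]{AK}), a subsequence of $(s_n)$ admits pairwise disjoint measurable sets $A_n$ such that the functions $s_n-s_n1_{A_n}$ are uniformly integrable. Passing to a further subsequence, we may assume that they converge weakly to some $x$, and that $\|s_n1_{A_n}\|\to\beta$.

A cluster point $s^{**}$ of this subsequence fulfills $0<\|s^{**}-x\|\le\beta$. The function
$$p^*:=\sum_n(1-1/n)1_{A_n}\sign s_n$$
fulfills $\|p^*\|\le1$ and $\<s^{**}-x,p^*\>=\beta$, so it norms $s^{**}-x$. It does not attain its norm, because $|p^*|<1$ everywhere.
\end{proof}

In the last result, type (D) is no longer assumed.

\begin{cor}
Let $X$ be a Banach space whose norm is WLUR or is one of those in Proposition \ref{pclass}. A maximal monotone operator $S:X\rightrightarrows X^*$ fulfills $G(S)+G(-J)=X\times X^*$ if and only if it is ultramaximally monotone.
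\end{cor}

\begin{proof}
If $S$ is ultramaximally monotone, then $G(\oS)=G(S)$. So $S$ is of type (D), and Theorem \ref{tmain} gives the identity.

Conversely, the identity says that $R(S(\cdot+x)+J)=X^*$ for all $x\in X$. By \cite{MS2}, a maximal monotone operator for which all these ranges are dense has a representative function fulfilling \eqref{strong}. By \cite{MS1}, it is then of type (D). Theorem \ref{tmain}(a) gives $D(\oS)\subseteq X$, and the maximality of $S$ gives $G(\oS)=G(S)$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{AK} F. Albiac, N.J. Kalton, \emph{Topics in Banach Space Theory}, Springer, New York, 2006.

\bibitem{BS} H.H. Bauschke, S. Simons, \emph{Stronger maximal monotonicity properties of linear operators}, Bull. Austral. Math. Soc. 60 (1999), 163--174.

\bibitem{BJM} J.M. Borwein, M. Jim\'enez-Sevilla, J.P. Moreno, \emph{Antiproximinal norms in Banach spaces}, J. Approx. Theory 114 (2002), 57--69.

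\bibitem{BL} R.I. Bo\c t, S. L\'aszl\'o, \emph{On the generalized parallel sum of two maximal monotone operators of Gossez type (D)}, arXiv:1106.2069 (2011).

\bibitem{ET} M. Edelstein, A.C. Thompson, \emph{Some results on nearest points and support properties of convex sets in $c_0$}, Pacific J. Math. 40 (1972), 553--560.

\bibitem{FHHMZ} M. Fabian, P. Habala, P. H\'ajek, V. Montesinos, V. Zizler, \emph{Banach Space Theory: The Basis for Linear and Nonlinear Analysis}, Springer, New York, 2011.

\bibitem{Go} J.-P. Gossez, \emph{Op\'erateurs monotones non lin\'eaires dans les espaces de Banach non r\'eflexifs}, J. Math. Anal. Appl. 34 (1971), 371--395.

\bibitem{Lau} K.-S. Lau, \emph{Farthest points in weakly compact sets}, Israel J. Math. 22 (1975), 168--174.

\bibitem{MS1} M. Marques Alves, B.F. Svaiter, \emph{On Gossez type (D) maximal monotone operators}, arXiv:0903.5332 (2009).

\bibitem{MS2} M. Marques Alves, B.F. Svaiter, \emph{On the surjectivity properties of perturbations of maximal monotone operators in non-reflexive Banach spaces}, arXiv:0805.4609 (2008).

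\bibitem{OR} J. Orihuela, M. Ruiz Gal\'an, \emph{A coercive James's weak compactness theorem and nonlinear variational problems}, Nonlinear Anal. 75 (2012), 598--611.

\bibitem{SR} J. Saint Raymond, \emph{Weak compactness and variational characterization of the convexity}, Mediterr. J. Math. 10 (2013), 927--940.

\bibitem{Si1} S. Simons, \emph{A convergence theorem with boundary}, Pacific J. Math. 40 (1972), 703--708.

\bibitem{Si2} S. Simons, \emph{Quasidense monotone multifunctions}, arXiv:1612.02500 (2016).

\bibitem{Si3} S. Simons, \emph{A stand-alone analysis of quasidensity}, arXiv:1907.07278 (2019).

\bibitem{Yao} L. Yao, \emph{Characterizations of ultramaximally monotone operators}, arXiv:1401.7428 (2014).

\end{thebibliography}

\end{document}
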